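\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\Step}{\textsc{Step}}
\newcommand{\Off}{\textsc{Offset}}
\newcommand{\Est}{\textsc{Estimate}}

\title{Markovian Pandora's Box from a Simulator:\\ A Fully Polynomial Additive Scheme for Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markovian Pandora's box problem, a box can be opened only after its parent, and its state is drawn conditionally on the parent's state. On forests, an optimal policy can be computed in time polynomial in the number of states. In the motivating applications, however, a state is a partially trained model or an entire history, and the states cannot be enumerated.

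We remove the dependence on the state space. For every forest of $n$ boxes in which each box has at most one parent, with rewards and costs in $[0,1]$, we give a policy whose expected payoff is within an additive $\eps$ of the \emph{fully adaptive} optimum. It uses $\mathrm{poly}(n,1/\eps)$ arithmetic operations and calls to a simulator of the transitions. Nothing is assumed about mixing, smoothness, depth or degree. The exponent is an absolute constant, but a very large one. The result extends to discounted branching bandits on such forests.
\end{abstract}

\section{Introduction}

When alternatives are expensive to evaluate, deciding what to evaluate is itself an optimization problem. Weitzman's Pandora's box problem~\cite{w79} is the standard model: a searcher pays to open boxes one at a time and keeps the best reward found. Boodaghians et al.~\cite{bfll20} added order constraints. Yang, Zhang, Morgenstern and Xu~\cite{yzmx25} let the constraint graph carry Markov dependence as well. Their motivating example is model training, where a checkpoint must be computed before its refinements and helps to predict their quality. On a forest with $n$ boxes and $k$ states per box, they compute an optimal policy in time $\mathrm{poly}(n,k)$.

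The parameter $k$ separates this theorem from its application. A training run is Markov in its weights and optimizer state, and generally not in its score. Once the state records enough to make the Markov property true, $k$ is exponential or infinite. The faster methods of~\cite{yzmx25} require a static, irreducible and aperiodic transition matrix, and on forests they aim only at a factor $1/2$.

\textbf{Search with a Simulator.} We ask whether it suffices to be able to \emph{sample} the state of a box given the state of its parent. The state may then include the whole history of a branch, so arbitrary dependence along branches is allowed.

\textbf{Curse of Branching.} A single line of boxes is an optimal stopping problem. A forest adds two difficulties. First, the value of a branch must be known as a \emph{function} of the best competing reward. Second, stopping problems are nested, because each side branch changes the problem on the branch that it leaves. Even the best decomposition into paths can nest about $\log_2 n$ of them. A fully polynomial solver for lines, used as a black box, would pay its polynomial overhead at every level.

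\subsection{Results}

\subsubsection{Arbitrary State Spaces: Near-Optimal Search via Simulation}

\begin{theorem}[Fully Polynomial Scheme for Forests]\label{thm:main}
There is an absolute constant $C$ with the following property. Consider a Markovian Pandora's box instance with $n$ boxes, at most one parent per box, arbitrary state spaces, and rewards and costs in $[0,1]$, given by a simulator (Prob.~\ref{prob}). For every $\eps\in(0,1)$, a randomized algorithm can do each of the following with $O((n/\eps)^C)$ simulator calls and arithmetic operations:
\begin{enumerate}
\item[(a)] estimate the fully adaptive optimum $\OPT$ within $\eps$, with probability at least $2/3$;
\item[(b)] execute a policy with expected payoff at least $\OPT-\eps$.
\end{enumerate}
\end{theorem}

The error has to be additive, since a bounded number of samples cannot detect a sufficiently rare reward. We have not optimized $C$, and the algorithm is not practical as it stands.

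\begin{corollary}[Branching Bandits]\label{cor}
On the same forests, suppose that opening box $v$ pays an amount in $[0,1]$ determined by its state, and that the $t$-th payment is discounted by $\gamma^{t-1}$, where $\gamma\in(0,1)$. A policy within an additive $\eps$ of optimal can be executed with $\mathrm{poly}(n,1/\eps,1/(1-\gamma))$ simulator calls and operations.
\end{corollary}

\subsubsection{Technique: Constant Overhead via Range Reduction}

We estimate a value within $\delta$ by a recursion in which many calls are made only to much easier problems. Roughly, we make $r^{O(1)}$ calls to problems that either tolerate error $r\delta$ or have $r^{\Omega(1)}$ times fewer boxes. Such a recursion has polynomial cost. Even an extra factor $\log(1/\delta)$ at each level of the tree would spoil this.

Along a path, we repeatedly discard stopping opportunities and subtract what a coarser solution already explains. This leaves stopping problems with smaller and smaller ranges (Section~\ref{sec:line}). At a fork, we replace the side branch by a small random transition. The replacement is much more accurate than our current knowledge of the main branch (Section~\ref{sec:multi}). A fork is replaced only once the range is small enough to make its side branch affordable (Section~\ref{sec:forest}).

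\subsection{Literature Review}

\textbf{Pandora's Box on Trees.} Index policies are optimal for branching bandits~\cite{weiss,ko03}. Versions for Pandora's box appear in~\cite{bfll20,yzmx25,zhang26}. The algorithms of~\cite{yzmx25,tamer,choo} work with explicit finite state spaces. Lemma~\ref{lem:index} below is known. It combines Whittle's product formula~\cite{whittle} with capped values~\cite{kww16}, which Zhang~\cite{zhang26} develops for trees. We include a short proof for our setting.

\textbf{Planning with a Simulator.} Sample trees~\cite{bg97,kmn02} avoid dependence on the state space, but their cost is exponential in the horizon. For general Markov decision processes this is unavoidable~\cite{kmn02}. The closest earlier work is by Chen and Goldberg~\cite{cg18}, who solve bounded optimal stopping with horizon $T$ using $\exp(O(\eps^{-2}))\,T^{O(1/\eps)}$ samples. Cetin, Chen and Goldberg~\cite{ccg25} obtain error $\eps T$ for online packing, where the information received does not depend on the decisions. Baas et al.~\cite{baas} approximate the index of a single arm by sampling. The subject of the present paper is branching, for which we know of no earlier polynomial bound that is independent of the state space.

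\textbf{Borrowed Tools.} Combining many coarse samples with few accurate ones is the principle of multilevel Monte Carlo~\cite{giles}. Improving a stopping problem through supersolutions and residual problems goes back to~\cite{cg07,cg18}. Our thinning argument is modeled on the sampling lemma of Karger, Klein and Tarjan~\cite{kkt}. Heavy paths are due to Sleator and Tarjan~\cite{st83}.

\section{Problem Formulation}

\subsection{Markovian Pandora's Box with a Simulator}

\begin{problem}[Simulated Markovian Pandora's Box]\label{prob}
We are given a forest of $n$ boxes, each with at most one parent. Box $v$ has a random state $S_v$ in a measurable space. The state determines a reward $R_v\in[0,1]$ and a cost $c_v\in[0,1]$.
\begin{itemize}
\item \textbf{Order.} A closed box is \emph{available} if it is a root or its parent is open. Opening it reveals $S_v$ and incurs $c_v$.
\item \textbf{Markov property.} Given its parent's state, $S_v$ is independent of the states outside its subtree.
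\item \textbf{Simulator.} Given $v$ and a state of its parent, if it has one, the simulator returns a fresh sample of $(S_v,R_v,c_v)$. Simulation does not open any real box.
\end{itemize}
The payoff is the largest reward opened, or $0$ if there is none, minus the costs incurred. $\OPT$ is the largest expected payoff of an adaptive policy that knows the distributions.
\end{problem}

Fixed costs, as in~\cite{yzmx25}, are a special case. We charge one unit for a simulator call, an arithmetic operation on reals (including comparison, rounding and powers), a uniform random number, or copying a state. The simulator is only called on states that were previously observed or simulated.

\subsection{Equivalent Reward}

Define the following from the leaves upward, where $z$ denotes the state of the parent of $v$:
\begin{gather*}
Y_v=\max\{R_v,\ W_u: u\text{ a child of }v\},\qquad
\sigma_v=\min\{\sigma\ge0:\E[(Y_v-\sigma)_+\mid z]\le \E[c_v\mid z]\},\\
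W_v=\min\{Y_v,\sigma_v\},\qquad \Phi_v(z,y)=\E[\max\{y,W_v\}\mid z]\quad(y\in[0,1]).
\end{gather*}
The function $\Phi_v(z,\cdot)$ is convex and equals $1$ at $y=1$. Its derivative is almost everywhere the distribution function of $W_v$.

\begin{lemma}[Equivalent Reward]\label{lem:index}
We have $\Phi_v(z,y)=\max\{y,\ \E[\max\{y,Y_v\}-c_v\mid z]\}$. Moreover, if the best reward so far is $y$ and the available set is $\mathcal A$, then the optimal payoff, ignoring past costs, is $\E\max\{y,\ W_v:v\in\mathcal A\}$. The expectation is conditional on the observed states.
\end{lemma}

The proof is in Appendix~\ref{app:form}. A dummy box with zero reward and cost that copies its parent's state has $W_v=Y_v$ almost surely. Adding such boxes turns the unopened forest into one binary tree with at most $2n$ boxes. It therefore suffices to estimate $\Phi$ at the root of a binary tree.

\textbf{Notations.} An \emph{oracle of accuracy $s$} for a function is a randomized procedure whose answer is always within $s$ of the function's value. All calls use fresh randomness.

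Our constructions have a large parameter $r$. A \emph{Monte Carlo estimate of $\E X$ within $\kappa$} is a median of means using $O((1+\mathrm{Var}(X)/\kappa^2)\,r^{60})$ samples. It fails with probability at most $2^{-r^{60}}$. We first analyze \emph{ideal} procedures, in which a failed estimate is replaced by the exact expectation. Section~\ref{sec:forest} accounts for the failures. Constants in $O(\cdot)$ are absolute.

\section{Simulation for Single Line}\label{sec:line}

Join each non-leaf box to a child with the largest subtree. This partitions the tree into \emph{heavy paths}. Fix one, $v_1,\dots,v_T$. Until the end of the proof of Theorem~\ref{thm:est}, $n$ denotes the size of the subtree of $v_1$. If $v_i$ has a second child $u_i$, we call $i$ a \emph{fork}. Its \emph{weight} $w_i$ is the size of the subtree of $u_i$ divided by $n$. Thus
\begin{equation}\label{eq:weights}
1/n\le w_i\le 1/2,\qquad \textstyle\sum_i w_i\le1 .
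\end{equation}

\subsection{Stopping Systems}

Let $z$ be the latest box state, $y\in[0,1]$ the best reward, and $g$ equal to $n$ minus the costs paid on the path. We use three kinds of \emph{search states}, with the following values.
\begin{align*}
&\text{Deciding on $v_i$:}& V(i,z,y,g)&=g+\Phi_{v_i}(z,y).\\
&\text{Committed to opening $v_i$:}& V[i,z,y,g]&=g+\E[\max\{y,Y_{v_i}\}-c_{v_i}\mid z].\\
&\text{At fork $i$, after opening $v_i$:}& V\langle i,z,y,g\rangle&=g+\E[\max\{y,W_{v_{i+1}},W_{u_i}\}\mid z].
\end{align*}
Also put $V(T+1,z,y,g)=g+y$. The \emph{positions} are ordered as $(1),[1],\langle1\rangle,(2),\dots,(T+1)$, where $\langle i\rangle$ occurs only for forks. We always have $0\le V\le n+1$ and $|V-g|\le1$. From now on, ``state'' means search state.

\begin{definition}[System]
A \emph{system} has a range $\Delta$, a set $Z$ of forks, and a randomized procedure \Step. Its \emph{exits} are a terminal symbol $\dagger$ and the states at forks in $Z$. On a non-exit $x$, \Step\ returns a pair $(x',\xi)$. Here $x'$ is $\dagger$ or a state at a later position, and $\xi\in[0,\Delta]$ is an \emph{offer}. A \emph{run} repeats \Step\ until it reaches an exit. The system has \emph{length} $N$ if a run from any state takes at most $N$ steps in expectation.

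A \emph{solution} is a function $f$ with values in $[0,\Delta]$ such that $f(\dagger)=0$ and
\[f(x)=\E\max\{\xi,f(x')\}\qquad\text{at every non-exit }x.\]
A \emph{supersolution} is a function $U\ge0$ with $U(\dagger)=0$ and $U(x)\ge\E\max\{\xi,U(x')\}$ at every non-exit.
\end{definition}

A solution is determined by its values at the exits, by backward induction over positions.

In the \emph{original system}, every fork is an exit. A deciding state steps to the corresponding committed state with offer $g+y$. A committed state calls the simulator, updates $z,y,g$, and moves to the next position with offer $0$. A state at position $(T+1)$ steps to $\dagger$ with offer $g+y$. This system has range $n+1$ and length $2n+1$. By Lemma~\ref{lem:index}, $V$ is a solution.

Fix a target accuracy $\delta\in(0,1)$.

\begin{definition}[Model]
An \emph{$r$-model} consists of a system of range $\delta r^{16}$ and length $r^{40}$, a solution $f$, and an oracle \Off\ of accuracy $\delta/r$ for $V-f$.
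\end{definition}

The solution $f$ is not known to the algorithm. If $r$ is constant and $Z$ is empty, a sample tree of constant size estimates $f$, and hence $V$, within $\delta$. Our goal is to reach this situation.

\subsection{Thinning and Supersolutions}

Consider a system of range $\Delta$ and length $N$, and an integer $L\ge2$. The \emph{level} of an offer $\xi$ is $\lfloor L\xi/\Delta\rfloor$. Let $q(x,\xi)$ be the probability that all offers in a run from $x$ have a lower level than $\xi$. In particular, $q=1$ at exits.

When a step returns $(x,\xi)$, compute a Monte Carlo estimate $\hat q$ of $q(x,\xi)$ within $1/N$. Then \emph{keep} the step with probability $\min\{1,L(\hat q+1/N)\}$. The overall probability $\pi(x,\xi)$ of keeping it satisfies
\begin{equation}\label{eq:keep}
\min\{1,Lq\}\le\pi\le Lq+2L/N .
\end{equation}
A step of the \emph{$L$-thinned system} takes steps until one is kept, and returns that one. Steps into exits are always kept.

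\begin{lemma}[Thinning]\label{lem:thin}
Let $f$ be a solution, and let $f^L$ be the solution of the $L$-thinned system with the same exit values.
\begin{enumerate}
\item[(a)] The thinned system has length $4L^2$.
\item[(b)] Every supersolution remains a supersolution after thinning.
\item[(c)] If $\pi(x,\xi)<1$, then $\xi\le f^L(x)+3\Delta/L$.
\item[(d)] $f-3\Delta/L\le f^L\le f$.
\end{enumerate}
\end{lemma}

A thinned run is short, so oracle errors have few chances to accumulate along it. This lets us turn an approximate solution into an exact supersolution.

\begin{lemma}[Supersolution from an Oracle]\label{lem:super}
Given an oracle of accuracy $s$ for a solution $f$, there is a supersolution $U_0$ with
\[f\le U_0\le f+2s+8sL^2+3\Delta/L .\]
One $L$-thinned run and one oracle call give an unbiased sample of $U_0(x)$ with standard deviation $O(\Delta+sL^2)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:line}.

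\subsection{Range Reduction}

\begin{definition}[Crossing]
A \emph{$t$-crossing} of a fork state $x$ is a number $\zeta$ and a finitely supported probability measure $\mu$ on states at later positions, such that $|\zeta+\int V\,d\mu-V(x)|\le t$.
\end{definition}

\begin{lemma}[Range Reduction]\label{lem:reduce}
Let $r$ exceed a sufficiently large absolute constant. Suppose that we are given
\begin{itemize}
\item an $r$-model whose fork set $Z$ has $|Z|\le r^{1/16}$, and a subset $Z^+\subseteq Z$;
\item an oracle $\tilde V$ of accuracy $\delta r$ for $V$;
\item a procedure that returns a $(\delta/r)$-crossing with at most $r^{1300}$ atoms for any state at a fork in $Z\setminus Z^+$.
\end{itemize}
Then there is an $r^{7/8}$-model with fork set $Z^+$. Each call to its \Step\ or \Off\ uses, in expectation, $r^{O(1)}$ operations, Monte Carlo estimates and calls to the given procedures.
\end{lemma}

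\begin{proof}
Put $s=2\delta r$, $\kappa=\delta r^{-37}$, $\eta_0=20\delta r^{11}$ and $\eta=(|Z|+1)\eta_0$.

\textbf{Step 1: a small residual.} Call the $\lceil r^{17}\rceil$-thinned system the \emph{fine system}, and let $f^{\rm fine}$ be its solution with the exit values of $f$. By Lemma~\ref{lem:thin}, it has length $O(r^{34})$, and $0\le f-f^{\rm fine}\le3\delta/r$.

The difference $\tilde V-\Off$ is an oracle of accuracy $s$ for $f$. Apply Lemma~\ref{lem:super} to the given system with $L=\lceil r^5\rceil$. For large $r$, this gives $0\le U_0-f^{\rm fine}\le\eta_0$. Let $\chi(x)$ count the forks of $Z$ at or after the position of $x$, with $\chi(\dagger)=0$. Define
\[U=U_0+\eta_0\chi,\qquad e=U-f^{\rm fine},\qquad B=V+e .\]
Since $\chi$ never increases along a run, $U$ is a supersolution. By Lemma~\ref{lem:thin}(b), it is also one for the fine system. We have $\eta_0\chi\le e\le\eta_0(\chi+1)$. Hence $0\le e\le\eta$, and
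\begin{equation}\label{eq:drop}
e(x)\ge e(x')\quad\text{if $x$ is at a fork of $Z$ and $x'$ is at a later position.}
\end{equation}

A Monte Carlo estimate gives an oracle $\hat U$ of accuracy $\kappa$ for $U$, with $\hat U(\dagger)=0$. Since $B=(V-f)+(f-f^{\rm fine})+U$, the sum $\hat B=\Off+\hat U$ has accuracy $5\delta/r$ for $B$. Let $\hat e$ be $\hat B-\tilde V$ clipped to $[0,\eta]$, with $\hat e(\dagger)=0$. It has accuracy $s$ for $e$.

\textbf{Step 2: an equation for the residual.} For every state $x$ that is not at a fork of $Z^+$, we generate a \emph{proposal} $(x',\lambda,G)$, with $\lambda,G\in[0,\eta]$, such that
\begin{equation}\label{eq:prop}
\bigl|\,\E[\lambda+\min\{G,e(x')\}]-e(x)\,\bigr|\le d(x).
\end{equation}

Suppose first that $x$ is not an exit of the given system. For a fine step $(x',\xi)$,
\[e(x)=\lambda_x+\E\min\{(U(x')-\xi)_+,\,e(x')\},\qquad \lambda_x:=U(x)-\E\max\{\xi,U(x')\}.\]
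Here $0\le\lambda_x\le e(x)\le\eta$. Estimate $\lambda_x$ within $3\kappa$, using $\hat U$ and a Monte Carlo estimate. Clip the result to $[0,\eta]$ to obtain $\lambda$. Then take a fresh fine step $(x',\xi)$ and put $G=\min\{\eta,(\hat U(x')-\xi)_+\}$. This gives~\eqref{eq:prop} with $d(x)=4\kappa$.

Suppose next that $x$ is at a fork of $Z\setminus Z^+$. Obtain a crossing $(\zeta,\mu)$. By~\eqref{eq:drop}, the number $e(x)-\int e\,d\mu$ lies in $[0,\eta]$. Since $e=B-V$, it is within $11\delta/r$ of $\hat B(x)-\zeta-\int\hat B\,d\mu$. Let $\lambda$ be the latter number clipped to $[0,\eta]$. Draw $x'\sim\mu$ and put $G=\eta$. This gives~\eqref{eq:prop} with $d(x)=11\delta/r$.

Iterate proposals from $x$ until reaching $\dagger$ or a fork of $Z^+$. At most $|Z|$ forks are crossed, so the expected number of proposals is $O((|Z|+1)r^{34})\le r^{35}$. Let $D(x)$ be the expected sum of $d$ over these proposals. Then $D=0$ at the new exits, $D(x)=d(x)+\E D(x')$ elsewhere, and $D=O((|Z|+1)\delta/r)$.

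\textbf{Step 3: replacing $\lambda$ by termination.} Put $K=\delta r^{14}/2\ge\eta$. The new \Step\ draws a proposal and returns
\[
\bigl(\dagger,\ K-\min\{G,\hat e(x')\}\bigr)\ \text{ with probability }\lambda/K,\qquad (x',\ 2K-G)\ \text{ otherwise.}
\]
The range is $2K=\delta(r^{7/8})^{16}$, and the length is $r^{35}=(r^{7/8})^{40}$.

Let $f^+$ be the solution with values $2K-e$ at the forks of $Z^+$. Put $e^+=2K-f^+$ on states and $e^+(\dagger)=0$. Since $G=0$ whenever $x'=\dagger$, every non-exit satisfies
\begin{equation}\label{eq:new}
e^+(x)=\E\Bigl[\tfrac\lambda K\bigl(K+\min\{G,\hat e(x')\}\bigr)+\bigl(1-\tfrac\lambda K\bigr)\min\{G,e^+(x')\}\Bigr].
\end{equation}
With $\theta=s/K=4r^{-13}$, we claim that
\[(1-\theta)e-D\le e^+\le(1+\theta)(e+D).\]
This holds at the exits. For the backward induction, write $M=\min\{G,e(x')\}\ge0$. The quantity $K+\min\{G,\hat e(x')\}$ lies between $(1-\theta)K+M$ and $(1+\theta)K+M$. By the induction hypothesis, $\min\{G,e^+(x')\}$ lies between $(1-\theta)M-D(x')$ and $(1+\theta)(M+D(x'))$. So~\eqref{eq:new} gives
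\[(1-\theta)\E[\lambda+M]-\E D(x')\le e^+(x)\le(1+\theta)\,\E[\lambda+M+D(x')],\]
and~\eqref{eq:prop} proves the claim.

Finally, $V-f^+=B-2K+(e^+-e)$. The new \Off\ returns $\hat B-2K$. Its error is at most
\[5\delta/r+\theta\eta+2\sup D=O((|Z|+1)\delta/r)\le\delta r^{-7/8}.\]

In every Monte Carlo estimate above, the ratio of standard deviation to accuracy is $r^{O(1)}$. Every run has expected length $r^{O(1)}$. These operations are nested to a constant depth, and the bounds hold uniformly over starting states. This proves the cost bound.
\end{proof}

\section{Simulation for Multiple Lines}\label{sec:multi}

We now construct crossings. Two lines meet at a fork state $\langle i,z,y,g\rangle$. Put $\varphi=\Phi_{v_{i+1}}(z,\cdot)$ and $\psi=\Phi_{u_i}(z,\cdot)$. The two capped values are independent given $z$, so
\[V\langle i,z,y,g\rangle=g+I,\qquad I:=1-\int_y^1\varphi'\psi' .\]
Since $V(i+1,z,w,g)=g+\varphi(w)$, it suffices to approximate $I$ by $\zeta+\int\varphi\,d\mu$. Tabulating $\psi$ accurately would cost too many calls. We instead sample small pieces of the integral, using accurate calls on only a few of them.

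\begin{lemma}[Crossing a Fork]\label{lem:cross}
Let $\varphi,\psi$ be convex on $[0,1]$, with slopes in $[0,1]$ and $\varphi(1)=\psi(1)=1$. Let $t\in(0,1)$, let $k_0$ be an integer above a sufficiently large absolute constant, and put $k_{l+1}=\lfloor k_l^{7/6}\rfloor$. There is an algorithm that outputs a number $\zeta$ and a probability measure $\mu$ on $[0,1]$ with at most $k_0^{21}$ atoms, such that
\[\Pr\Bigl[\,\bigl|\zeta+\textstyle\int\varphi\,d\mu-I\bigr|\le t\,\Bigr]\ge1-2^{-k_0}.\]
It uses $(k_0/t)^{O(1)}$ operations, and its oracle calls are as follows:
\begin{enumerate}
\item[(i)] for each $l\ge0$, at most $O(k_l^{21})$ calls of accuracy $t\sqrt{k_l}$ to $\varphi$ and $\psi$;
\item[(ii)] at most $k_0^{21}$ calls of accuracy $t/k_0$, to $\psi$ only.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y=1$, take $\zeta=0$ and a unit atom at $1$. Assume that $y<1$.

\textbf{Cells.} A \emph{cell} $J$ is an interval $[a,b]$ together with numbers such that $\alpha^-\le\psi'\le\alpha^+$ and $\beta^-\le\varphi'\le\beta^+$ almost everywhere on it. Its \emph{$\psi$-mass} is $\alpha^+-\alpha^-$. Its \emph{mass} is $m=\alpha^+-\alpha^-+\beta^+-\beta^-$, and its \emph{size} is $(b-a)m$. Define
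\begin{align}
Q(J)&=\alpha^+\varphi(b)-\alpha^-\varphi(a)+\beta^+\psi(b)-\beta^-\psi(a)-\int_a^b\varphi'\psi'\label{eq:Q}\\
&=(\alpha^+-\alpha^-)\varphi(b)+(\beta^+-\beta^-)\psi(b)+\alpha^-\beta^-(b-a)-\int_a^b(\varphi'-\beta^-)(\psi'-\alpha^-).\notag
\end{align}
Drop the last integral and query $\varphi(b),\psi(b)$ with accuracy $s$. This gives a number $\hat Q(J)$ with
\begin{equation}\label{eq:crude}
|Q(J)-\hat Q(J)|\le m\,(s+\mathrm{size}(J)).
\end{equation}

We maintain $\zeta$ and a list of cells with positive weights $\omega_J$, so that $\zeta+\sum\omega_JQ(J)$ stays close to $I$. Total masses are always weighted by $\omega_J$. Start with $\zeta=-1$ and one cell of weight $1$, namely $[y,1]$ with slope bounds $0$ and $1$. The representation is then exact. The total mass is $2$ and the total $\psi$-mass is $1$.

Let $l^*$ be the least index with $tk_{l^*}^6\ge2$. Perform rounds with $k=k_{l^*},\dots,k_0$, in this order. At the start of a round, all sizes will be at most $tk^6$. The total mass will always be at most $3$. A round uses accuracy $s=t\sqrt k$ and has two parts.

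\textbf{Splitting.} Consider each cell of size at least $16sk^4$. Query both functions on a grid $a=a_0<\dots<a_{k^2}=b$ of spacing $h=(b-a)/k^2$. Let $D_j$ be the measured slope of $\psi$ on $[a_{j-1},a_j]$. It is within $2s/h$ of the true chord slope. At each interior point put
\[\alpha_j^-=D_j-2s/h,\qquad \alpha_j^+=D_{j+1}+2s/h .\]
By convexity, $\psi'\le\alpha_j^+$ to the left of $a_j$, and $\psi'\ge\alpha_j^-$ to its right. Define $\beta_j^\pm$ from $\varphi$ in the same way.

The differences $\alpha_j^+-\alpha_j^-$ and $\beta_j^+-\beta_j^-$ are nonnegative. Call their sum the \emph{overlap} at $a_j$. The true chord slopes telescope, so the overlaps sum to at most $m+16sk^4/(b-a)\le2m$. Some residue class of $j$ modulo $k$ therefore has total overlap at most $2m/k$. Cut the cell at the points of this class.

Each piece takes its lower slope bounds from its left endpoint and its upper bounds from its right endpoint. At $a$ and $b$ it uses the old bounds. The pieces inherit the weight of $J$. Their masses sum to $m$ plus the overlaps at the cuts, and~\eqref{eq:Q} gives
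\[\sum_{\text{pieces }J'}Q(J')=Q(J)+\sum_{\text{cuts }j}\bigl[(\alpha_j^+-\alpha_j^-)\varphi(a_j)+(\beta_j^+-\beta_j^-)\psi(a_j)\bigr].\]
Evaluate the last sum with the oracle answers, multiply by $\omega_J$, and subtract it from $\zeta$.

Over all cells, this introduces error at most $6s/k=6t/\sqrt k$. The total mass grows by a factor at most $1+2/k$, and the total $\psi$-mass grows by at most $6/k$. Each piece has length at most $(b-a)/k$ and mass at most $2m$. Hence all sizes are now at most $\max\{16tk^{4.5},2tk^5\}=2tk^5$. If the next round has parameter $k'$, then $k\le(k')^{7/6}$, so $2tk^5\le t(k')^6$ as required.

\textbf{Sampling.} Compute $\hat Q(J)$ for every cell, and let $M$ be the total mass. Draw $k^{14}$ cells independently, choosing $J$ with probability $\omega_Jm_J/M$. These form the new list, where a copy of $J$ has weight $M/(k^{14}m_J)$. Add the old weighted sum of $\hat Q$ to $\zeta$, and subtract the new one.

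The resulting error is the deviation from its mean of an average of $k^{14}$ independent terms $M(Q(J)-\hat Q(J))/m_J$. Cells of mass zero do not matter, since $Q=\hat Q$ for them. By~\eqref{eq:crude}, each term has absolute value at most $9tk^5$. Hoeffding's inequality bounds the error by $t/k$, except with probability $2e^{-k^2/162}$. The new total $\psi$-mass is an average of terms in $[0,3]$, so it changes by at most $1/k$, with no larger failure probability. The total mass is unchanged.

For large $k_0$ we have $k_{l+1}\ge4k_l$. The total mass thus stays below $2\prod_l(1+2/k_l)\le3$. With probability at least $1-2^{-k_0}$, all rounds together introduce error at most $14t/\sqrt{k_0}$, and the final total $\psi$-mass is within $14/k_0$ of $1$.

\textbf{Extracting the measure.} Now let $k=k_0$. There are $k^{14}$ cells, each of size at most $2tk^5$. On each cell, query $\psi$ with accuracy $t/k$ on a uniform grid with $k^6$ intervals. Raise each answer by $t/k$. Let $\hat\psi$ be the greatest convex function with slopes in $[\alpha^-,\alpha^+]$ that lies below these points. It is piecewise linear with kinks only at grid points, and it is computed from their lower convex hull.

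The function $\psi$ satisfies these constraints, so $\hat\psi\ge\psi$. The linear interpolant of $\psi$ exceeds $\psi$ by at most $\mathrm{size}(J)/k^6\le2t/k$. Hence $\hat\psi\le\psi+4t/k$.

For any Lipschitz function $H$, integration by parts gives
\[\beta^+H(b)-\beta^-H(a)-\int_a^b\varphi'H'=(\varphi'(a+)-\beta^-)H(a)+\int_{(a,b)}H\,d\varphi'+(\beta^+-\varphi'(b-))H(b).\]
This is the integral of $H$ against a nonnegative measure of mass $\beta^+-\beta^-$. Taking $H=\hat\psi-\psi$ shows that replacing $\psi$ by $\hat\psi$ in all cells introduces error at most $12t/k$.

Apply the same identity with the roles of the two functions exchanged. After the replacement, $Q(J)$ becomes
\[\beta^+\hat\psi(b)-\beta^-\hat\psi(a)+\int\varphi\,d\nu_J,\]
where $\nu_J$ is an explicit nonnegative measure on the grid, of mass $\alpha^+-\alpha^-$. Add the known terms, with their weights, to $\zeta$.

Put $\nu=\sum\omega_J\nu_J$ and $\mu=\nu/|\nu|$. If $\nu=0$, which is part of the failure event, choose any unit atom. Evaluate $(|\nu|-1)\int\varphi\,d\mu$ with calls of accuracy $t\sqrt k$, and add it to $\zeta$. This introduces error at most $14t/\sqrt k$.

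The total error is at most $28t/\sqrt k+12t/k\le t$. A round with parameter $k_l$ receives at most $k_l^{17}$ cells and queries $O(k_l^2)$ points in each. The last phase queries at most $k_0^{21}$ points. Since $k_{l^*}\le\max\{k_0,2/t\}$, the stated costs follow.
\end{proof}

\section{Simulation for Forest}\label{sec:forest}

\subsection{Algorithm for Forest Constraint}

Fix a sufficiently large absolute integer $b\ge16$, and define
\[r_j=2^{b(8/7)^j},\qquad Z_j=\{\text{forks }i: w_i>r_j^{-1/b}\}\qquad(j\ge0).\]
Then $r_{j-1}=r_j^{7/8}$ and $Z_{j-1}\subseteq Z_j$. By~\eqref{eq:weights}, $|Z_j|\le r_j^{1/16}$ and $Z_0=\emptyset$. As $j$ decreases, forks with small side branches stop being exits first.

\begin{algorithm}[ht]
\caption{$\Est(x,\delta)$ for a state $x$ on a heavy path}
\begin{algorithmic}[1]
\State If $\delta\ge1$, \textbf{return} the coordinate $g$ of $x$.
\State Let $j^*$ be the least index with $r_{j^*}\ge(2n/\delta)^b$.
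\State Let $\mathcal M_{j^*}$ be the original system, with $\Off=0$.
\For{$j=j^*,\dots,1$}
\State Define $\mathcal M_{j-1}$ from $\mathcal M_j$ by Lemma~\ref{lem:reduce}, with $r=r_j$, $Z=Z_j$, $Z^+=Z_{j-1}$.
\State For its crossings use Lemma~\ref{lem:cross}, with $t=\delta/r_j$ and $k_0=\lceil r_j^{60}\rceil$.
\EndFor
\State Estimate the solution of $\mathcal M_0$ at $x$ by a sample tree of constant size.
\State \textbf{return} this estimate plus the answer of $\Off(x)$ in $\mathcal M_0$.
\end{algorithmic}
\end{algorithm}

The loop only defines procedures, which are then executed on demand. We call iteration $j$ \emph{stage $j$}.

Each oracle call is answered by the median of independent recursive calls to \Est. Calls for $\tilde V$ and $\varphi$ stay on the current heavy path. Calls for $\psi$ at fork $i$ go to the heavy path that starts at $u_i$. For $\varphi$ and $\psi$ we subtract the known coordinate $g$. We use $O(r_j^{60})$ repetitions for $\tilde V$, $O(k_l)$ for a call of type (i) in Lemma~\ref{lem:cross}, and $O(k_0)$ for a call of type (ii). An invocation that exceeds the budget in the next theorem stops and returns $0$.

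\subsection{Correctness and Running Time Analysis}

\begin{theorem}[Estimating the Value]\label{thm:est}
There are absolute constants $A_1,a,p$ such that the following holds on every heavy path whose subtree has $n$ boxes. For every state $x$ and $\delta\in(0,1)$, the procedure $\Est(x,\delta)$, with budget
\[\mathcal W(n,\delta)=A_1n^a\delta^{-p},\]
returns a number within $\delta$ of $V(x)$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
We use induction on $n$, and for fixed $n$ on $\lceil\log_2(1/\delta)\rceil$. At stage $j$ we have $k_l\ge r_j^{60}$, so
\begin{equation}\label{eq:acc}
t\sqrt{k_l}\ge\delta k_l^{1/3}.
\end{equation}
Every call on the same path therefore tolerates error at least $2\delta$. All other calls have smaller $n$. Calls that tolerate error at least $1$ are always correct and have constant cost. By induction, the medians fail with probability at most $2^{-r_j^{60}}$, $2^{-k_l}$ and $2^{-k_0}$, respectively.

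Consider the \emph{ideal execution}. It ignores the budget of the current invocation and corrects every failed median and Monte Carlo estimate. It also corrects every failed crossing, by shifting $\zeta$. The real execution agrees with it unless a correction occurs or the budget is exceeded.

\textbf{Correctness of the ideal execution.} By~\eqref{eq:weights}, $Z_{j^*}$ contains every fork. Also $\delta r_{j^*}^{16}\ge n+1$ and $r_{j^*}^{40}\ge2n+1$. So $\mathcal M_{j^*}$ is an $r_{j^*}$-model with solution $V$. By Lemmas~\ref{lem:reduce} and~\ref{lem:cross}, $\mathcal M_0$ is an $r_0$-model whose only exit is $\dagger$. Let $f$ be its solution and $\Delta=\delta r_0^{16}$ its range.

Put $f_0=0$ and $f_{i+1}(x)=\E\max\{\xi,f_i(x')\}$, with $f_i(\dagger)=0$. By induction, $f-f_i$ is nonnegative and at most $\Delta$ times the probability that a run takes more than $i$ steps. For $h=8r_0^{56}$, Markov's inequality gives $f-f_h\le\delta/8$.

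The sample tree evaluates $f_h(x)$ recursively, replacing each expectation by an average of $m=(1000hr_0^{16})^2$ samples. Each level adds at most $\Delta/\sqrt m$ to the mean absolute error, for a total of $\delta/1000$. With probability at least $0.99$, the returned value is therefore within $\delta/8+\delta/10+\delta/r_0\le\delta$ of $V(x)$. For large $b$, the number of calls to $\mathcal M_0$ is at most the constant $A_0=2^{r_0^{57}}$.

\textbf{Number of calls.} Call an operation, Monte Carlo estimate, call to $\tilde V$ or crossing a \emph{task} of stage $j$ if the construction of that stage requests it directly. Lemma~\ref{lem:reduce} and the inequality $\prod_{i\le j}r_i\le r_j^8$ show that the expected number of these tasks is at most
\[A_0r_j^{C_0},\]
where $C_0$ does not depend on $b$.

The probability that one task needs a correction, including corrections to the medians inside a crossing, is at most
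\[2^{-r_j^{60}}+\sum_l O(k_l^{21})2^{-k_l}\le r_j^{O(1)}2^{-r_j^{60}}.\]
Since $A_0\le2^{r_j^{57}}$, the expected number of corrections over all stages is at most $0.01$ for large $b$. Fix such a $b$.

\textbf{Cost of the recursion.} Write $\mathcal W=\mathcal W(n,\delta)$, and assume $p\ge200$. One call to $\tilde V$ at stage $j$ has recursive cost $O(r_j^{60-p})\mathcal W$. By~\eqref{eq:acc}, the calls of type (i) in one crossing cost at most $\sum_lO(k_l^{22-p/3})\mathcal W$. Each of these bounds is at most $r_j^{-p/2}\mathcal W$.

The calls of type (ii) require accuracy $t/k_0\ge\delta r_j^{-62}$, which is finer than $\delta$. However, a fork $i$ whose crossings are computed by stage $j$ is outside $Z_{j-1}$. Hence $w_i\le r_j^{-7/(8b)}$, and these calls cost at most
\[O(k_0^{22})\,r_j^{62p}\,w_i^a\,\mathcal W\le r_j^{1400+62p-7a/(8b)}\,\mathcal W .\]
The expected cost of all nontrivial recursive calls is therefore at most
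\begin{equation}\label{eq:rec}
A_0\mathcal W\sum_{j\ge1}r_j^{C_0}\Bigl(r_j^{-p/2}+r_j^{1400+62p-7a/(8b)}\Bigr).
\end{equation}

The remaining work includes the simulator calls of $\mathcal M_{j^*}$, the arithmetic in crossings, and the trivial recursive calls. Since $r_{j^*}\le(2n/\delta)^{8b/7}$, its expectation is at most $A_0(2n/\delta)^{C_1}$. The constant $C_1$ does not depend on $A_1$, $a$ or $p$.

Choose $p\ge C_1$ large, and then $a\ge C_1$ large, so that~\eqref{eq:rec} is at most $\mathcal W/20$. Then take $A_1=20\cdot2^{C_1}A_0$. The total expected cost is at most $\mathcal W/10$, so the budget is exceeded with probability at most $0.1$. The overall failure probability is at most $0.01+0.01+0.1<1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:index} and the reduction to a binary tree, Theorem~\ref{thm:est} estimates the optimal remaining payoff after any history. The empty history gives (a).

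For (b), put $\eps'=\eps/(4(n+1))$. At each decision, stopping has the known value $y$. The value of opening an available box $v$ is the expectation of $-c_v$ plus the optimal remaining payoff afterwards. All these values lie in $[-1,1]$. Simulate polynomially many openings of each available box, and evaluate each outcome by a median of calls to \Est. This estimates all action values within $\eps'$, with probability at least $1-\eps'$.

Take the action with the largest estimate. Conditional on the history, its expected value is within $2\eps'+2\eps'$ of the best action value. These losses telescope over at most $n+1$ decisions. The expected payoff is therefore at least $\OPT-\eps$, and the total cost is polynomial in $n/\eps$.
\end{proof}

Corollary~\ref{cor} is proved in Appendix~\ref{app:forest}.

\section{Conclusions}

With bounded rewards and costs, Markovian Pandora's box on a forest can be solved to any additive accuracy in fully polynomial time from a simulator. Neither a small state space nor mixing is needed. The proof uses the independence of branches at each fork, and it does not cover boxes with several parents. The simulation complexity of general precedence graphs remains open, as does the best exponent for forests.

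\appendix

\section{More Details from Problem Formulation}\label{app:form}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Condition on the parent's state. If $y\ge\sigma_v$, then $\Phi_v=y$ and $\E(Y_v-y)_+\le\E c_v$, so the formula holds. If $\sigma_v>0$, continuity gives $\E(Y_v-\sigma_v)_+=\E c_v$. For $y\le\sigma_v$ we then have
\begin{equation}\label{eq:tight}
\Phi_v=\E[\max\{y,Y_v\}-(Y_v-\sigma_v)_+]=\E[\max\{y,Y_v\}-c_v],
\end{equation}
and $\Phi_v\ge y$. This proves the first statement.

Let $\Psi=\E\max\{y,\ W_v:v\in\mathcal A\}\ge y$. For $v\in\mathcal A$, put $X=\max\{y,\ W_u:u\in\mathcal A\setminus\{v\}\}$. Given the observed states, $X$ is independent of the subtree of $v$. Opening $v$ and then receiving the new value of $\Psi$ is worth $\E[\max\{X,Y_v\}-c_v]$. By the first statement, this is at most $\Psi$.

If every $\sigma_v\le y$, then $\Psi=y$, and stopping attains it. Otherwise take $v$ with the largest $\sigma_v$. Then $X\le\sigma_v$ and $\sigma_v>0$, so~\eqref{eq:tight} shows that opening $v$ attains $\Psi$. Thus $\Psi$ satisfies the Bellman equation. Induction on the number of closed boxes identifies it with the optimum.
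\end{proof}

\section{More Details from Single Line}\label{app:line}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Write $q_t$ and $\pi_t$ for the values of $q$ and $\pi$ at step $t$ of an unthinned run.

(a) The quantity $\E\sum_tq_t$ is the expected number of offers whose level exceeds all later levels. Such offers have distinct levels, so there are at most $L+1$. By~\eqref{eq:keep}, the expected number of kept steps is at most $L(L+1)+2L\le4L^2$.

(b) Let $U$ be a supersolution, and let $F(x)$ be the expectation of $\max\{\xi,U(x')\}$ over a thinned step. Conditioning on the first unthinned step gives
\[F(x)=\E[\pi\max\{\xi,U(x')\}+(1-\pi)F(x')].\]
Backward induction yields $F\le U$.

(c) Suppose that $\pi(x,\xi)<1$, so $q(x,\xi)<1/L$. Let $\ell$ be the level of $\xi$. In a run from $x$, call a step \emph{high} if its level is at least $\ell$. With probability less than $1/L$, no step is high.

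Let $E_t$ be the event that step $t$ is high and no earlier high step was kept. Given the run up to a high step $t$, that step is the last high step with probability at most $q_t$. Also $(1-\pi_t)q_t\le\pi_t/L$ by~\eqref{eq:keep}. Summing over the last high step gives
\[\Pr[\text{some step is high, but no high step is kept}]\le\sum_t\E[\mathbf 1_{E_t}(1-\pi_t)q_t]\le\frac1L\sum_t\E[\mathbf 1_{E_t}\pi_t]\le\frac1L .\]
The last sum is the probability that there is a first kept high step. Accepting that offer, and using $f^L\ge0$ otherwise, shows that
\[f^L(x)\ge(\ell\Delta/L)(1-2/L)\ge\xi-3\Delta/L .\]

(d) For an unthinned step,
\[f^L(x)=\E[\pi\max\{\xi,f^L(x')\}+(1-\pi)f^L(x')].\]
Backward induction gives $f^L\le f$. By (c), the quantity $\max\{\xi,f^L(x')+3\Delta/L\}$ is at most the expression in brackets plus $3\Delta/L$, both when $\pi=1$ and when $\pi<1$. Another backward induction gives $f\le f^L+3\Delta/L$.
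\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Let $\tilde f$ be the oracle, with $\tilde f(\dagger)=0$. At a non-exit, put $F(x)=\E\max\{\xi,\tilde f(x')\}$, where $(x',\xi)$ is an $L$-thinned step. At an exit, put $F(x)=\E\tilde f(x)$. Lemma~\ref{lem:thin}(b) and (d) give
\[f^L-s\le F\le f+s .\]
Let $\tau$ be the number of steps in a thinned run from $x$, and let $M(x)=\E\tau\le4L^2$. Define $U_0(\dagger)=0$ and, on states,
\[U_0=F+2sM+s+3\Delta/L .\]
Then $U_0\ge f^L+3\Delta/L\ge f$ on states, and the claimed upper bound holds.

For a non-exit $x$, conditioning on the first unthinned step gives
\[U_0(x)=\E\Bigl[\pi\bigl(\max\{\xi,\tilde f(x')\}+2s+2sM(x')+s+3\Delta/L\bigr)+(1-\pi)U_0(x')\Bigr].\]
Since $\tilde f(x')+2s\ge F(x')$, the factor multiplying $\pi$ is at least $\max\{\xi,U_0(x')\}$. If $\pi<1$, Lemma~\ref{lem:thin}(c) gives $U_0(x')\ge\xi$, so $U_0(x')$ equals this maximum. Hence $U_0$ is a supersolution.

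One thinned run and one oracle call sample $F(x)$ and $M(x)$ without bias. The sample of $F(x)$ has absolute value at most $\Delta+s$. Finally, $\tau^2\le2\sum_{t=0}^{\tau-1}(\tau-t)$, and the conditional expected remaining length is always at most $4L^2$. Thus $\E\tau^2\le2(4L^2)^2$, which gives the bound on the standard deviation.
\end{proof}

\section{More Details from Forest Setting}\label{app:forest}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $P_v\in[0,1]$ be the payment of box $v$. Append to its state an independent coin that succeeds with probability $1-\gamma$ and does not affect its descendants. Let $R_v$ indicate success, and put $c_v=(1-\gamma)(1-P_v)$.

In this Pandora instance, stopping at the first success never lowers the payoff. Policies that do so correspond to bandit policies: run the Pandora policy and tell it that every coin fails. Let $v_t$ be the $t$-th box chosen in this way. The first $t-1$ real coins fail with probability $\gamma^{t-1}$, so the Pandora payoff is
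\[\E\sum_t\gamma^{t-1}\bigl((1-\gamma)-c_{v_t}\bigr)=(1-\gamma)\,\E\sum_t\gamma^{t-1}P_{v_t}.\]
Apply Theorem~\ref{thm:main}(b) with accuracy $(1-\gamma)\eps$.
\end{proof}

\end{document}
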